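\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\prior}{\Pi^{(n)}}
\newcommand{\fh}{\widehat{f}}

\begin{document}

\begin{center}
{\bf\LARGE Bayesian Supremum Consistency,\\[4pt] One Frequency at a Time}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Ho and Walker on posterior consistency in the supremum metric. The posterior learns the Fourier transform of the true density at each fixed frequency, and dominated convergence does the rest. One argument covers both supersmooth and ordinary smooth densities. It needs no smoothing kernel, approximation bound or weak topology, and the assumption on the true density can be dropped. We also make precise the Kullback--Leibler support condition for priors that change with the sample size, and show by example why this has to be done.
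\end{abstract}

\textsl{Keywords:} Characteristic function, dominated convergence, Fourier inversion, Kullback--Leibler support.

\section{Introduction}

Most of the theory of Bayesian consistency descends from \citet{Schwartz}. Let $X_1,X_2,\ldots$ be independent observations from a distribution $P_0$ on $\R^d$ with density $f_0$, and write $D(f_0,f)=\int f_0\log(f_0/f)$. If a prior $\Pi$ on densities satisfies
\begin{equation}\label{kl}
\Pi\big(D(f_0,f)<\delta\big)>0\qquad\text{for every }\delta>0,
\end{equation}
then the posterior is weakly consistent. Stronger metrics ask for more. For the Hellinger metric, \citet{BSW} and \citet{GGR} add conditions on sieves, and \citet{Walker} adds a summability condition on the prior. Contraction rates in the supremum metric are studied by \citet{GN}, \citet{Castillo} and \citet{Scricciolo}.

Another line of work starts from weak consistency and upgrades it. \citet{CW} do this by comparing each density with a smoothed copy. \citet[Proposition~2]{BW} obtain Hellinger consistency for normal mixtures with scale bounded below, because weak and Hellinger convergence agree in that model. The corresponding deterministic results for uniform convergence, based on equicontinuity, are due to \citet{Boos} and \citet{Sweeting}.

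Our subject is Theorem~1 of \citet{HW}.\footnote{All comparisons are with the arXiv version of January 2022. The text of the later journal version was not consulted.} It gives supremum consistency when the Fourier transform $\fh$ decays at a speed governed by a scale $\sigma$, and small scales have exponentially small prior mass. Their proof inserts a sinc kernel smoothing $f_R$ into a triangle inequality. Besides Schwartz's theorem, it calls on two approximation bounds for $f_R-f$, a Prokhorov metric argument for uniformity in the location, and a rate assumption on $f_{0,R}-f_0$. The parameter $R$ is then tuned separately for the two kinds of decay.

We replace these steps by a single inequality. Write $\Pi_n$ for the posterior and $\|\cdot\|_\infty$ for the supremum norm. If $K$ is a set of densities, containing $f_0$, whose Fourier transforms have a common integrable bound, then
\begin{equation}\label{key}
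\int_K\|f-f_0\|_\infty\,d\Pi_n\;\le\;\int_{\R^d}\left[\int_K|\fh(t)-\fh_0(t)|\,d\Pi_n\right]dt .
\end{equation}
The bracket concerns the mean of one bounded function, $x\mapsto e^{\ii t\cdot x}$. It tends to zero for each $t$, and by dominated convergence no uniformity in $t$ is required.

The ingredients are classical. Inversion followed by dominated convergence is the usual proof of the local limit theorem for densities \citep[Chapter~XV]{Feller}, and the statement at one frequency is a special case of Schwartz's argument, which we prove in full. What we add is the observation that the first can be carried out under the posterior expectation, and that the theorem then needs nothing else.

Section~\ref{sec:assumptions} contains the assumptions and our only lemma. Section~\ref{sec:illustration} shows the argument on normal mixtures, and Section~\ref{sec:theory}, which does not depend on it, proves the theorem. Section~\ref{sec:discussion} examines the hypotheses.

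\section{Assumptions and Initial Results}\label{sec:assumptions}

Put $\fh(t)=\int e^{\ii t\cdot x}f(x)\,dx$. A density that has a continuous version is always identified with that version. We use the Fourier inversion theorem in the following form: if $f$ is a density and $\fh$ is integrable, then $f$ is continuous and
\begin{equation}\label{inversion}
f(x)=(2\pi)^{-d}\int_{\R^d}e^{-\ii t\cdot x}\fh(t)\,dt\qquad\text{for every }x\in\R^d.
\end{equation}
The smoothness classes are those of \citet{HW}.

\begin{definition}\label{def}
Fix positive constants $C,C_1,c$, and let $\alpha,\beta,\sigma>0$.

\noindent(1) The supersmooth class $\mathcal S_{\alpha,\sigma}$ consists of the densities $f$ with
\[
|\fh(t)|\le C\exp\Big(-C_1\sigma^2\sum_{j=1}^d|t_j|^\alpha\Big),\qquad t\in\R^d.
\]
(2) The ordinary smooth class $\mathcal O_{\beta,\sigma}$ consists of the densities $f$ with
\[
|\fh(t)|\le c\prod_{j=1}^d\big(1+\sigma^2|t_j|^\beta\big)^{-1},\qquad t\in\R^d.
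\]
\end{definition}

\noindent Both sides are continuous, so requiring these bounds only for almost all $t$ gives the same classes.

At sample size $n$ the prior is a probability measure $\prior$ on pairs $(f,\sigma)$, with $(f,x)\mapsto f(x)$ jointly measurable. The posterior is
\[
\Pi_n(A)=\frac1{I_n}\int_A L_n\,d\prior,\qquad
L_n(f)=\prod_{k=1}^n\frac{f(X_k)}{f_0(X_k)},\qquad I_n=\int L_n\,d\prior .
\]
Expectations $\E$ and almost sure statements refer to $P_0^\infty$.

\medskip\noindent
\textbf{Kullback--Leibler support:} For each $\delta>0$ there is a probability measure $\nu$ on $\{f:D(f_0,f)<\delta\}$, not depending on $n$, such that for all large $n$
\begin{equation}\label{support}
\prior(f\in B)\ge e^{-n\delta}\,\nu(B)\qquad\text{for all measurable }B.
\end{equation}
For a fixed prior this is equivalent to \eqref{kl}: take for $\nu$ the prior conditioned on $D(f_0,f)<\delta$.

Ho and Walker state \eqref{kl} for one prior and use it for priors that vary with $n$, leaving the uniformity in $n$ implicit. Some uniformity is indispensable. Let $f_0=\phi$ be the standard normal density, let $\sigma=1$, and give mass $e^{-n^2}$ to $f_0$ and the remaining mass to $f_*=\{\phi+\phi(\cdot-1)\}/2$. Every $\prior$ satisfies \eqref{kl}, yet $L_n(f_*)\ge2^{-n}$, so the posterior concentrates at $f_*$. We therefore read the support condition as \eqref{support}. The other natural reading, a lower bound on the prior masses alone, is settled in Proposition~\ref{prop}.

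The lemma below follows the numerator and denominator scheme of \citet{Schwartz}; see also \citet{BSW} and \citet[Chapter~6]{GV}. An exponential weight in the manner of \citet{Chernoff} takes the place of a test, so that both parts come from one calculation.

\begin{lemma}\label{lemma}
Suppose that \eqref{support} holds.

\noindent(1) If $\prior(A)\le e^{-\kappa n}$ for some $\kappa>0$ and all large $n$, then $\Pi_n(A)\to0$ a.s.

\noindent(2) For each fixed $t\in\R^d$, $\ \int|\fh(t)-\fh_0(t)|\,d\Pi_n\to0$ a.s.
\end{lemma}

\begin{proof}
Take $\delta$ and $\nu$ as in \eqref{support}, and set $h(x)=\int\log\{f(x)/f_0(x)\}\,\nu(df)$. Since $\int f_0\log^+(f/f_0)\le1$ and $D(f_0,f)<\delta$, the integrand is $P_0\otimes\nu$ integrable, and $\int hf_0\ge-\delta$. Jensen's inequality gives $\log I_n\ge-n\delta+\sum_{k\le n}h(X_k)$ for large $n$. Applying the strong law of large numbers and letting $\delta\downarrow0$ along a sequence, we get
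\begin{equation}\label{denominator}
\liminf_{n\to\infty}n^{-1}\log I_n\ge0\quad\text{a.s.}
\end{equation}

We claim that $\Pi_n(A)\to0$ a.s.\ whenever there are $\kappa>0$ and a bounded function $u$ with
\begin{equation}\label{tilt}
\int uf_0=0,\qquad \int_A\Big(\int e^uf\Big)^n\,d\prior\le e^{-\kappa n}\quad\text{for all large }n.
\end{equation}
Indeed, put $S_n=\sum_{k\le n}u(X_k)$ and $N_n=e^{S_n}\int_AL_n\,d\prior$. Then $\E N_n\le e^{-\kappa n}$ by Tonelli's theorem. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $N_n\le e^{-\kappa n/2}$ for all large $n$. Also $S_n=o(n)$ a.s., so \eqref{denominator} yields $\Pi_n(A)=N_ne^{-S_n}/I_n\le e^{-\kappa n/2+o(n)}$.

(1) Take $u=0$.

(2) Let $0<\eta\le1$, and let $g$ be plus or minus the real or imaginary part of $\{e^{\ii t\cdot x}-\fh_0(t)\}/2$. Then $|g|\le1$ and $\int gf_0=0$. Take $A=\{\int gf\ge\eta\}$ and $u=-\eta g/2$. As $e^u\le1+u+u^2$, on $A$ we have
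\[
\int e^uf\le1-\eta^2/2+\eta^2/4\le e^{-\eta^2/4},
\]
which gives \eqref{tilt}. The quantity $|\fh(t)-\fh_0(t)|$ is at most $2$ everywhere, and at most $4\eta$ outside the four sets $A$. Its posterior mean thus has upper limit at most $4\eta$ a.s. Let $\eta\downarrow0$ along a sequence.
\end{proof}

\section{Illustration}\label{sec:illustration}

Take $d=1$ and the normal mixtures $f(x)=\sum_{j}w_j\,\phi((x-\mu_j)/\sigma)/\sigma$. Here
\[
|\fh(t)|=e^{-\sigma^2t^2/2}\,\Big|\sum_jw_je^{\ii t\mu_j}\Big|\le e^{-\sigma^2t^2/2}.
\]
Suppose $f_0$ is such a mixture with scale at least $s>0$. Let $\Pi$ be a prior on the weights, locations and scale with $\Pi(\sigma\ge s,\ D(f_0,f)<\delta)>0$ for every $\delta>0$, and penalize small scales by setting
\[
d\prior\propto\exp\{-n(1/\sigma-1/s)_+\}\,d\Pi .
\]

\noindent\textbf{Step 1:} The normalizing constant lies between $p=\Pi(\sigma\ge s)>0$ and $1$. Hence $\prior\ge\Pi$ on $\{\sigma\ge s\}$, which gives \eqref{support}. Moreover $\prior(\sigma<s/2)\le p^{-1}e^{-n/s}$, so $\Pi_n(\sigma<s/2)\to0$ a.s.\ by Lemma~\ref{lemma}(1).

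\medskip\noindent\textbf{Step 2:} Let $K$ be the set of mixtures with scale at least $s/2$. The bracket in \eqref{key} is at most $2e^{-s^2t^2/8}$, and for each $t$ it tends to zero a.s.\ by Lemma~\ref{lemma}(2). So its integral tends to zero, and supremum consistency follows.

\medskip
The normal kernel entered only through the integrability of $e^{-s^2t^2/8}$. The general case is therefore no harder.

\section{General Theory}\label{sec:theory}

The following is Theorem~1 of \citet{HW}, with the standing support condition written out and their assumption on $f_0$ removed.

\begin{theorem}\label{theorem}
Suppose that \eqref{support} holds. Let $\tilde C_1,\tilde C_2,\tilde R_1,\bar c_1,\bar c_2,\bar R_1$ be positive constants, and let $g_1,g_2$ be increasing functions that vanish at $0$ and tend to infinity.

\medskip\noindent(1) (Supersmooth setting) If $\alpha>0$ and
\[
\prior\big(\sigma^2\le\tilde C_1/R^{\alpha/2}\big)\le\exp\{-\tilde C_2\,n\,g_1(R)\}\qquad\text{for all }R\ge\tilde R_1,
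\]
then $\Pi_n\big(f\in\mathcal S_{\alpha,\sigma}:\|f-f_0\|_\infty>\varepsilon\big)\to0$ a.s.\ for every $\varepsilon>0$.

\medskip\noindent(2) (Ordinary smooth setting) If $\beta>1$ and
\[
\prior\big(\sigma^{2+2(d-1)/\beta}<\bar c_1/R^{(\beta-1)/2}\big)<\exp\{-\bar c_2\,n\,g_2(R)\}\qquad\text{for all }R\ge\bar R_1,
\]
then $\Pi_n\big(f\in\mathcal O_{\beta,\sigma}:\|f-f_0\|_\infty>\varepsilon\big)\to0$ a.s.\ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
In either setting, one large value of $R$ provides $s,\kappa>0$ with $\prior(\sigma<s)\le e^{-\kappa n}$. So $\Pi_n(\sigma<s)\to0$ a.s.\ by Lemma~\ref{lemma}(1). Let $H(t)$ be the relevant bound of Definition~\ref{def} at $\sigma=s$. It is integrable, because $\alpha>0$ in (1) and $\beta>1$ in (2). As the bounds decrease in $\sigma$, it remains to show that
\[
\Pi_n\big(f\in K:\|f-f_0\|_\infty>\varepsilon\big)\to0\quad\text{a.s.},\qquad\text{where }K=\{f:|\fh|\le H\}.
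\]
Put $\Delta_n(t)=\int_K|\fh(t)-\fh_0(t)|\,d\Pi_n$. For each $t$, $\Delta_n(t)\to0$ a.s.\ by Lemma~\ref{lemma}(2).

If $f_0\notin K$, choose $t$ with $|\fh_0(t)|>H(t)$. Then $\Pi_n(K)\le\Delta_n(t)/\{|\fh_0(t)|-H(t)\}\to0$ a.s.

If $f_0\in K$, then \eqref{inversion} gives $\|f-f_0\|_\infty\le\int|\fh-\fh_0|$ for $f\in K$. Integrating over $K$ gives \eqref{key}, and so
\[
\varepsilon\,\Pi_n\big(f\in K:\|f-f_0\|_\infty>\varepsilon\big)\le\int_{\R^d}\Delta_n(t)\,dt .
\]
Since $\Delta_n(t)$ is jointly measurable in $t$ and the data, Fubini's theorem shows that, almost surely, $\Delta_n(t)\to0$ for almost every $t$. As $\Delta_n\le2H$, the right side tends to zero a.s.\ by dominated convergence.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof uses the condition on $\sigma$ at one value of $R$, and it applies to any integrable bound $H$. It also shows why the assumption $\|f_{0,R}-f_0\|_\infty\le\bar C/R$ of \citet{HW} is not needed. If the priors are carried by the smooth classes, then $\Pi_n(K)\to1$, which rules out the case $f_0\notin K$. The conditions on the prior thus already force $f_0$ to lie in $\mathcal S_{\alpha,s}$ or $\mathcal O_{\beta,s}$.

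The support condition enters the proof of Theorem~\ref{theorem} only through two facts: small scales have vanishing posterior mass, and the posterior is consistent at each frequency. The original argument relies on both. It takes the first for granted when it passes from a posterior probability to a prior one, and the second is contained in the weak consistency that it invokes. Our proof therefore works under any reading of the support condition that justifies those two steps.

One may still ask whether \eqref{support} can be relaxed to a bound on prior masses, of the kind used by \citet{GGV}. It can, but only at the price of almost sure convergence. The next result plays no part in the proof of Theorem~\ref{theorem}.

\begin{proposition}\label{prop}
(1) Replace \eqref{support} by the condition that, for each $\delta>0$, $\prior(D(f_0,f)<\delta)\ge e^{-n\delta}$ for all large $n$. Then the conclusions of Theorem~\ref{theorem} hold in probability.

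\noindent(2) Almost sure convergence can then fail in both settings, even if $\inf_n\prior(D(f_0,f)<\delta)>0$ for every $\delta>0$ and $f_0$ is a normal mixture with unit scale.
\end{proposition}

\begin{proof}
(1) Write $\log^-y=\max(-\log y,0)$, and let $\nu_n$ be $\prior$ conditioned on $D(f_0,f)<\delta$. For large $n$, Jensen's inequality gives $\log^-I_n\le n\delta+\int\log^-L_n\,d\nu_n$. When $D(f_0,f)<\delta$,
\[
\E\log^-L_n(f)=nD(f_0,f)+\E\log^+L_n(f)\le n\delta+1.
\]
As $\delta$ is arbitrary, $n^{-1}\log^-I_n\to0$ in mean. Every subsequence thus has a further subsequence along which \eqref{denominator} holds. Along it, the rest of the proof of Lemma~\ref{lemma} and the proof of Theorem~\ref{theorem} apply unchanged. This gives convergence in probability.

(2) Take $d=1$, $w_j=1/\{j(j+1)\}$ and $f_0(x)=\sum_{j\ge1}w_j\,\phi(x-j^2)$. Obtain $f_n$ from $f_0$ by moving the $n$th location from $n^2$ to $n^2+n^{3/4}$, and put $f_*=(f_0+\phi)/2\ne f_0$. All these densities have $|\fh(t)|\le e^{-t^2/2}$, so they belong to $\mathcal S_{2,1}$ and $\mathcal O_{2,1}$ with $C=1$, $C_1=1/2$ and $c=2$.

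Let $\prior$ fix $\sigma=1$, give mass $e^{-n^2}$ to $f_0$, and split the rest equally between $f_n$ and $f_*$. The conditions on $\sigma$ hold trivially. By joint convexity, $D(f_0,f_n)\le w_nn^{3/2}/2\to0$, so the infimum in the statement is positive.

The intervals $B_n=[n^2-1,n^2+1]$ are disjoint and $P_0(B_n)\ge w_n/2$. The independent events $\{X_k\in\bigcup_{n\ge k}B_n\}$ therefore have probabilities at least $1/(2k)$, and a.s.\ infinitely many of them occur. Consequently, a.s., the event
\[
E_n=\{X_k\in B_n\text{ for some }k\le n\}
\]
occurs for infinitely many $n$.

Every location of $f_n$ is at distance at least $n^{3/4}$ from $n^2$, so
\[
\E\big[L_n(f_n)\mathbf 1_{E_n}\big]\le n\int_{B_n}f_n\le2n\,\phi(n^{3/4}-1).
\]
The right side remains summable after multiplication by $2^n$. Hence $2^nL_n(f_n)\mathbf 1_{E_n}\to0$ a.s. Now $L_n(f_*)\ge2^{-n}$, and $f_*$ has prior mass at least $1/4$, so the posterior odds against $f_*$ are at most $2^n\{L_n(f_n)+4e^{-n^2}\}$. This tends to zero along those $n$ for which $E_n$ occurs. Thus $\limsup_n\Pi_n(f=f_*)=1$ a.s.
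\end{proof}

\end{document}
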